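# A Blackbox Route from No-Regret Bandit Learning to Pure Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-both-worlds bandit algorithm has $O(\sqrt T)$ regret against an adversary and makes $O(\log T)$ suboptimal choices in a stationary environment. Other learners form a third kind of environment. Logarithmic guarantees for such algorithms in self-play are known for two-player zero-sum games, whereas the payoff-based procedures that find equilibria of general games come with neither guarantee. We show that one algorithm can do all three jobs. Our reduction wraps any bandit algorithm and adds $O(\sqrt T)$ to its adversarial pseudo-regret. Independent copies then converge to a pure Nash equilibrium in every generic finite game that has one, and in every potential game with unique best replies. The probability of being off equilibrium in round $t$ is $O(1/t)$, which is the optimal order. Players see only their own noisy losses, may start at different times, and need not know that other players exist. We also prove that no algorithm attains this rate in all weakly acyclic games.

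## 1 Introduction

No-regret learning is the standard model of self-interested adaptation in repeated games. It leads to coarse correlated equilibria, but it need not lead to a Nash equilibrium, even when a strict one exists. A separate literature designs *completely uncoupled* rules, in which each player sees only its own actions and payoffs, that do find Nash equilibria (Foster and Young, 2006; Germano and Lugosi, 2007; Marden et al., 2009; Young, 2009). These rules carry no $\sqrt T$ regret bound against opponents who ignore them, and they experiment far more than a good bandit algorithm does.

This leaves a basic question. *Can a bandit algorithm be minimax optimal against an adversary, and also reach a pure equilibrium of an unknown general game in self-play, at the logarithmic cost of a stochastic bandit?* Ito et al. (2025) obtained logarithmic self-play regret in two-player zero-sum games with a unique pure equilibrium. To our knowledge the general question has been open, even for potential games. One special case asks whether players who share a multi-armed bandit can get logarithmic regret by each running a single-player algorithm "selfishly" (Besson and Kaufmann, 2018).

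We answer the question using an idea that Dann, Wei and Zimmert (2023) developed for a single learner. Their inner algorithm needs a sharp guarantee only relative to one *candidate* action, and an outer loop replaces candidates that fail. This division suits games, because a strict equilibrium is exactly a profile at which every player's candidate is correct.

Our contributions are the following. 1) We give a reduction that turns any adversarial bandit algorithm into a completely uncoupled rule, at an additive cost of $31\sqrt T$. 2) We prove last-iterate convergence at rate $1/t$ in generic games with a pure equilibrium and in best-reply acyclic games. The leading coefficient is of the same order as if each player faced a stationary bandit. 3) We obtain a selfish algorithm with logarithmic regret for multi-player bandits. 4) We show that the result cannot extend to all weakly acyclic games.

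| Work | Games | Guarantee in self-play | Adversarial regret |
|---|---|---|---|
| Young (2009) | interdependent, with a pure equilibrium | a fraction $\varepsilon$ of rounds off equilibrium | none given |
| Germano and Lugosi (2007) | generic | almost sure convergence, possibly to a mixed equilibrium | none given |
| Ito et al. (2025) | two-player zero-sum, unique pure equilibrium | $O(\log T)$ regret | $O(\sqrt{KT})$ |
| **Theorem 2** | generic, with a pure equilibrium | $O(\log T)$ rounds off equilibrium | $O(\sqrt{KT})$ |
| **Theorem 2** | best-reply acyclic | $O(\log T)$ rounds off equilibrium | $O(\sqrt{KT})$ |
| **Theorem 9** | weakly acyclic | $O(\log T)$ is impossible | any |

*Table 1: Guarantees with payoff-only feedback. $K$ is the player's number of actions.*

## 2 Related Work

Giannou et al. (2021) show that strict equilibria attract regularized learning with bandit feedback, provided play starts nearby. Héliou et al. (2017) study its convergence in potential games. Babichenko (2012) proves that completely uncoupled rules with finite memory cannot make the frequency of pure equilibrium play tend to one in all generic games that have such an equilibrium. Our rule uses growing memory.

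Several of our ingredients come from earlier work.

- The candidate architecture is from Dann et al. (2023), including a bound whose form depends on whether the comparator is the candidate.
- Exploring at rate "time divided by squared estimated lead" is the behavior of Tsallis-INF (Zimmert and Seldin, 2021).
- Redrawing an action at random after a failed test is due to Foster and Young (2006). Reacting to changes in one's own payoff is due to Young (2009).
- Testing and then reverting to a safe algorithm appears in Bubeck and Slivkins (2012) and Auer and Chiang (2016). The latter also use accumulated negative regret to pay for slow detection.

The new difficulty is to make the random search succeed within a $\sqrt T$ regret budget, when a satisfied player explores only a constant number of times per doubling of time.

## 3 Preliminaries

**Adversarial regime.** In round $t$ an adversary, which may be adaptive and randomized, chooses $\ell_t\in[0,1]^K$. The learner plays $A_t$ and sees $\ell_t(A_t)$. Its pseudo-regret is $\max_a\mathbb E\sum_{t\le T}(\ell_t(A_t)-\ell_t(a))$. We are given a base algorithm $\mathcal B$ with pseudo-regret at most $R_{\mathcal B}(T)$ for every $T$. Tsallis-INF has $R_{\mathcal B}(T)=O(\sqrt{KT})$ (Zimmert and Seldin, 2021, Theorem 1).

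**Games.** There are $n\ge1$ players. Player $i$ has $K_i\ge2$ actions and a mean loss $L_i:\mathcal A\to[0,1]$, where $\mathcal A$ is the finite set of profiles. Players randomize independently. Player $i$ observes only a loss in $[0,1]$ whose mean, given the past and the played profile $A_t$, is $L_i(A_t)$. It starts in round $t_i+1$ for some fixed $t_i\ge0$, so its clock reads $t-t_i$. Losses are arbitrary until everyone has started.

Define the gap
$$g_{i,a}(x)=L_i(a,x_{-i})-L_i(x).$$
Player $i$ is *content* at $x$ if $g_{i,a}(x)>0$ for all $a\ne x_i$. We study two classes of games.

- A game is **generic** if each $L_i$ takes distinct values at distinct profiles. This excludes a null set of games.
- A game is **best-reply acyclic** if best replies are unique and no sequence of unilateral switches to best replies revisits a profile. This includes every ordinal potential game with unique best replies.

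In both classes, the pure equilibria are the profiles at which everyone is content. Let $\Delta$ be the smallest nonzero difference between two values of the same $L_i$. A player who is not content has an action with gap at most $-\Delta$.

In statements about games, $O(\cdot)$, $o(\cdot)$ and "large" may depend on the game and the starting times.

## 4 Main Techniques

### 4.1 The algorithm and its guarantees

Algorithm 1 runs a sequence of *trials*, each with a fixed candidate $\hat x$. For every other action $a$, a *ledger* $D(a)$ holds a head start plus a pessimistic estimate of the candidate's lead over $a$. An *epoch* is a set of rounds with the same scale $\tau$, and $S$ records the spending in the current epoch.

> **Algorithm 1.** Input: $K$ actions and a base algorithm $\mathcal B$. Let $c=5000$.
>
> For local time $u=1,2,\dots$, put $\tau=2^{\lfloor\log_2u\rfloor}$ and $b=\sqrt{2cK}\,\tau^{0.65}$. If $u=\tau$, set $S\leftarrow0$. Then:
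>
> 1. If $S>\sqrt\tau$, close any open trial, let $\mathcal B$ play and observe this round, and skip steps 2–5.
> 2. If no trial is open, open one. *Draw* $\hat x$ uniformly. Set $\rho\leftarrow u$, set $D(a)\leftarrow\tau^{0.4}$ for $a\ne\hat x$, and add $\tau^{0.4}$ to $S$.
> 3. Let $p(a)=c\tau/(D(a)+b)^2$ for $a\ne\hat x$, with the remaining mass on $\hat x$. Play $A\sim p$, observe its loss $\ell$, and add $1-p(\hat x)$ to $S$.
> 4. The player is *alert* if $u\le\rho^2$. Let $\mathrm{cap}=\tau^{0.8}$ if it is alert, and $\mathrm{cap}=\tau$ otherwise. For $a\ne\hat x$, set
> $$D(a)\leftarrow\min\Big\{\mathrm{cap},\ D(a)+\frac{\ell\,\mathbb 1\{A=a\}}{p(a)}-\ell-\tau^{-0.01}\Big\}.$$
> 5. Close the trial if either test fires.
>    - *Ledger test:* some $D(a)\le0$.
>    - *Change test:* among the last $\tau^{0.2}$ rounds of this trial, two blocks of $\lceil\tau^{0.1}\rceil$ consecutive rounds have average observed losses differing by more than $\tau^{-0.01}$.

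Ledgers are positive in step 3, so $p(a)\le\tau^{-0.3}/(2K)$ for $a\neq\hat x$ and $p$ is a distribution. Ledgers always lie in $[-2,\tau]$. We have not optimized the constants or exponents.

**Theorem 1.** *The pseudo-regret of Algorithm 1 is at most $R_{\mathcal B}(T)+31\sqrt T$ for every $T$.*

**Theorem 2.** *Let the game be best-reply acyclic, or generic with a pure equilibrium. Let every player run Algorithm 1, each with any base algorithm. Let $\sigma$ be the last round in which some player draws a candidate or calls its base algorithm.*

1. *We have $\Pr(\sigma>T)=O(T^{-4})$. Almost surely, the final candidate profile $x^\infty$ is a pure Nash equilibrium.*
2. *There is a universal constant $C_0$ such that, for every pure equilibrium $e$, player $i$ and action $a\ne e_i$,*
$$\limsup_{t\to\infty}\ t\cdot\Pr(x^\infty=e,\ A_{t,i}=a)\le\frac{C_0\Pr(x^\infty=e)}{g_{i,a}(e)^2}.$$

Let $H=\mathbb E\sum_i\sum_{a\ne x_i^\infty}g_{i,a}(x^\infty)^{-2}$. Summing the second statement gives
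$$\Pr(A_t\ne x^\infty)\le\frac{C_0H+o(1)}t,\qquad \mathbb E\,\#\{t\le T:A_t\ne x^\infty\}\le(C_0H+o(1))\log T.$$
Rounds with $A_t=x^\infty$ contribute no positive regret, so every player's pseudo-regret is $O(\log T)$.

A stochastic bandit with a unique best arm and gaps $\Delta_a$ is the case $n=1$. There the regret is at most $(C_0+o(1))\sum_{a:\Delta_a>0}\log T/\Delta_a$. This case also shows that Theorem 2 has the optimal order in time and in the gaps. For Bernoulli means in $[1/4,3/4]$, every consistent algorithm pulls a suboptimal arm $a$ at least $\Omega(\log T/\Delta_a^2)$ times in expectation (Lai and Robbins, 1985).

### 4.2 First reduction: Adversarial Regret → A Local Bound

A trial satisfies a simple analogue of the local self-bounding condition of Dann et al. (2023).

**Lemma 3.** *Fix a comparator $a$ and a horizon $T$. The expected regret in trials with candidate $a$ is at most the expected sum of $1-p(\hat x)$ over their rounds. The expected regret in all other trials is at most three times the expected sum of their head starts.*

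Both quantities are charged to $S$, which gives Theorem 1. The proofs are in Appendix A.

**Ideas of the first reduction.** Lemma 3 places no condition on how candidates are chosen. A bad candidate can only use up its head start and the lead it has actually earned. The choice of candidates is therefore free to serve as a search for equilibrium.

### 4.3 Second reduction: Global Convergence → Local Stability

Call a round *regular* if no player calls its base algorithm. A regular round $t$ has a candidate profile $x_t$. A *stretch* is an interval of regular rounds with no draw after its first round. Let $\mathcal F_t$ contain everything up to and including the draws of round $t$, but not its actions.

The next two lemmas describe play at a fixed profile. They are proved in Appendix B.

**Lemma 4.** *There are events $G_t$ with $\Pr(G_t^c)=O(t^2e^{-t^{0.01}})$ such that the following hold on $G_t$ for large $t$.*

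*(a) Consider the trial that player $i$ is in at round $t$. Suppose its rounds in $(t-t^{0.4},t]$ are regular and have a common profile $x$. Then its change test does not fire in round $t$. If $i$ is content at $x$, its ledger test does not fire either.*

*(b) Over any stretch inside $[t/4,t]$, each player's sum of $1-p(\hat x)$ is $O(t^{0.48})$.*

*(c) If a stretch of at least $t^{0.81}$ rounds ends at $t$, every player who is alert in round $t$ is content at its profile.*

**Lemma 5.** *Let $s$ be a large stopping time at which the round is regular with profile $x$. Let $s'\le\infty$ be the last round of the longest stretch starting at $s$.*

*(a) If $x$ is not an equilibrium, then $\mathbb E[(s'/s)^{32}\mid\mathcal F_s]=O(1)$.*

*(b) If $x$ is an equilibrium and player $i$ is not alert at $s$, then for $a\ne x_i$ and $t\ge s$,*
$$\mathbb E\big[p_{t,i}(a)\mathbb 1\{s'\ge t\}\mid\mathcal F_s\big]\le\frac{C_0}{g_{i,a}(x)^2\,t}+ct\Big(\frac st\Big)^9,\qquad C_0=60^3c.$$

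To pass from local to global behavior, fix a large $T$. Let $T_0$ be the power of two in $[\sqrt T,2\sqrt T)$, and put
$$t_0=T_0+\max_it_i,\qquad M=\lfloor T^{0.005}\rfloor,\qquad G=\bigcap_{t\ge t_0}G_t.$$
Let $\mathcal E$ be the event that $G$ holds, all rounds from $t_0$ on are regular, and fewer than $M$ draws ever occur after round $t_0$.

**Lemma 6.** *$\Pr(\mathcal E^c)$ decays faster than every power of $T$.*

**Lemma 7.** *$\Pr(\mathcal E,\ \sigma>T)=O(T^{-4})$.*

Appendix C proves these lemmas and Theorem 2.

**Ideas of the second reduction.** From any state, a bounded number of lucky draws leads to equilibrium, whatever the order in which trials close. The chance of such a run may be tiny, so we need many more than $\log t$ attempts by time $t$. Doubling the length of successive trials, as one can for a single learner, would not provide them.

Alertness solves this problem. A player who has recently drawn keeps small ledgers and so reacts in sublinear time. Each player can then cause only one long delay between times $t_0$ and $T$.

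The change test solves a different problem. Some players may cycle forever while a content player holds an action that belongs to no equilibrium. In a generic game that player notices the changes in its own loss and joins the search.

## 5 Case Study: Multi-Player Bandits

Suppose $n\le K$ players share $K$ arms with rewards in $[0,1]$ and means $\mu_1>\dots>\mu_K>0$. Put $\mu_{K+1}=0$. Players who choose the same arm receive zero and are not told that they collided. Collective regret is measured against $\mu_1+\dots+\mu_n$ per round.

Purpose-built protocols achieve logarithmic regret here, including with different starting times (Boursier and Perchet, 2019). Running an ordinary index policy independently at each player can instead fail (Besson and Kaufmann, 2018). Our general-purpose algorithm needs no adaptation to this setting.

**Corollary 8.** *Let each player run Algorithm 1 with Tsallis-INF, using one minus its reward as the loss. The expected collective regret is at most*
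$$\Big(\frac{2C_0\,nK}{(\mu_n-\mu_{n+1})^2}+o(1)\Big)\log T.$$
*Each player also has pseudo-regret $O(\sqrt{KT})$ however the others behave.*

*Proof.* A player's unique best reply is the best arm unoccupied by the others. The sum of the means of the occupied arms is an exact potential for the rewards, so the game is best-reply acyclic. Its equilibria assign the top $n$ arms to distinct players, and every gap there is at least $\mu_n-\mu_{n+1}$. Each player who deviates from $x^\infty$ destroys at most two rewards: its own and that of the player it collides with. Apply Theorems 2 and 1. ∎

## 6 Limits of the Reduction

A game is *weakly acyclic* if, from every profile, some sequence of strictly improving unilateral switches reaches a pure equilibrium. This is the classical domain of payoff-based dynamics (Marden et al., 2009). No algorithm has a logarithmic guarantee on this whole class.

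**Theorem 9.** *Fix a bandit algorithm for each of three players and each number of actions. Suppose the third player's two-action algorithm pulls the worse arm $O(\log T)$ times in expectation on the Bernoulli bandit with mean losses $(1/2,3/4)$. Then for every $\varepsilon\in(0,1)$ there is a weakly acyclic game, with unique best replies and a unique pure equilibrium, in which the expected number of rounds off equilibrium is at least $T^{1-\varepsilon}$ for infinitely many $T$.*

The bandit in the hypothesis is itself a weakly acyclic one-player game, so any algorithm that is logarithmic on the whole class would satisfy the hypothesis. The proof is in Appendix D. It also shows that "generic" in Theorem 2 cannot be weakened to "unique best replies".

## 7 Conclusion

A guarantee that is local to a candidate action lets a no-regret learner search for equilibrium. In generic games with a pure equilibrium and in best-reply acyclic games, the search affects only lower-order terms.

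Those terms can be enormous in our analysis, so Theorem 2 is an asymptotic result. We also do not control which equilibrium is selected, and Theorem 1 bounds pseudo-regret rather than realized regret. Polynomial settling times for structured games, such as singleton congestion games, remain open for this approach.

## Appendix A. Analysis for the First Reduction

**Proof of Lemma 3.** If $\hat x=a$, the conditional expected regret of a round is at most $1-p(\hat x)$.

If $\hat x\ne a$, then $\hat\ell_t(a)=\ell_t(a)\mathbb 1\{A_t=a\}/p_t(a)$ is conditionally unbiased. We may therefore replace the round's regret by $\ell_t(A_t)-\hat\ell_t(a)$. By step 4, this is at most the decrease of $D(a)$ in that round. Over a trial, possibly cut off at $T$, these decreases sum to at most $\tau^{0.4}+2\le3\tau^{0.4}$, where $\tau^{0.4}$ is the head start. ∎

**Proof of Theorem 1.** The spending in an epoch is at most $\sqrt\tau+\tau^{0.4}+1\le3\sqrt\tau$. By Lemma 3, trials contribute at most $9\sum_{2^j\le T}2^{j/2}\le31\sqrt T$.

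Whether a round goes to $\mathcal B$ is decided before that round. From the viewpoint of $\mathcal B$, the environment and the rest of Algorithm 1 together form an adaptive randomized adversary. Pad its loss sequence with zero vectors to length $T$. The rounds given to $\mathcal B$ then contribute at most $R_{\mathcal B}(T)$. ∎

## Appendix B. Analysis at a Fixed Profile

### B.1 Drift and concentration

For large $v$, every player's scale in round $v$ lies in $[v/4,v]$. Fix a player $i$ and a non-candidate action $a$. Write $D_v$ and $p_v$ for the ledger and probability used in round $v$, and $\ell_v$ for the observed loss. When we follow one trial, $D_{v+1}$ means the value after the update, even if the trial then closes. Define
$$X_v=\ell_v\Big(\frac{\mathbb 1\{A_{v,i}=a\}}{p_v}-1\Big)-\tau^{-0.01},\qquad \xi_v=X_v-\mathbb E[X_v\mid\mathcal F_v].$$
Then
$$-2\le X_v\le1/p_v,\qquad|\xi_v|\le1/p_v,\qquad\mathbb E[\xi_v^2\mid\mathcal F_v]\le1/p_v.\tag{1}$$
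Set $\xi_v=0$ in rounds where this ledger does not exist.

In a regular round with profile $x$, each player leaves its candidate with probability $O(v^{-0.3})$. Hence $\mathbb E[\ell_v\mid\mathcal F_v]=L_i(x)+O(v^{-0.3})$. With $g=g_{i,a}(x)$, we also have $\mathbb E[X_v\mid\mathcal F_v]=g-\tau^{-0.01}+O(v^{-0.3})$. For large $v$ this gives
$$\mathbb E[X_v\mid\mathcal F_v]\ge g/2\ \text{ if }g>0,\qquad\mathbb E[X_v\mid\mathcal F_v]\le g-\tfrac12v^{-0.01}\ \text{ if }g\le0.\tag{2}$$
For large $t$ and $v\in[t/4,t]$, step 3 gives
$$D_v\le\sqrt t\ \Rightarrow\ p_v\ge t^{-0.31},\qquad D_v\le t^{0.8}\ \Rightarrow\ p_v\ge t^{-0.61}.\tag{3}$$

Let $G_t$ be the event that, for all players, actions, intervals $J\subseteq[t/4,t]$ and $\gamma\in\{0.31,0.61\}$,
$$\Big|\sum_{v\in J}\xi_v\mathbb 1\{p_v\ge t^{-\gamma}\}\Big|\le t^{-0.02}|J|+t^{\gamma+0.03},\tag{4}$$
$$\Big|\sum_{v\in J}\big(\ell_v-\mathbb E[\ell_v\mid\mathcal F_v]\big)\Big|\le t^{-0.02}|J|+t^{0.03}.\tag{5}$$

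The summands in (4) are martingale differences whose absolute value and conditional variance are at most $t^\gamma$. Take $\lambda=t^{-\gamma-0.02}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, their conditional moment generating functions at $\pm\lambda$ are at most $\exp(\lambda^2t^\gamma)$. By Markov's inequality, (4) fails for a given $J$ with probability at most $2e^{-t^{0.01}}$. The same calculation with $\gamma=0$ handles (5). A union bound gives $\Pr(G_t^c)=O(t^2e^{-t^{0.01}})$.

We will use one consequence of (5). On $G_t$, a block of $\Omega(t^{0.1})$ consecutive regular rounds in $[t/4,t]$ with common profile $x$ satisfies
$$\text{average loss of player }i=L_i(x)+O(t^{-0.02}).\tag{6}$$

### B.2 Proof of Lemma 4

**(a)** Let $I$ be the trial's rounds in $(t-t^{0.4},t]$. Both blocks of the change test lie in $I$. By (6), their averages differ by $O(t^{-0.02})<\tau^{-0.01}$, so that test does not fire.

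Now suppose $i$ is content, and fix a ledger. In a round of $I$ with $D_v<t^{0.39}$, we have $p_v\ge t^{-0.31}$ by (3), and the cap is inactive by (1). By (2) and (4), over $m$ consecutive such rounds the ledger gains at least $\Delta m/4-t^{0.34}$.

If some round of $I$ has $D_v\ge t^{0.39}$, take the last one. The ledger is at least $t^{0.39}-2$ after that round, so $D_{t+1}\ge t^{0.39}-2-t^{0.34}>0$.

Otherwise the trial did not open within $I$, since its head start would exceed $t^{0.39}$. Then $|I|\ge t^{0.4}-1$ and $D_{t+1}\ge\Delta|I|/4-t^{0.34}>0$.

**(b)** Fix a ledger and put $h=t^{0.76}$. Rounds with $D_v\ge h$ contribute at most $t\cdot ct/h^2=ct^{0.48}$ to $\sum_vp_v$. Every round has $p_v=O(t^{-0.3})$. It therefore suffices to show that only $O(t^{0.77})$ rounds have $D_v<h$.

Consider $m$ consecutive rounds with $D_v\le3h$. In these rounds $p_v\ge t^{-0.61}$, the updated ledger is at most $4h$, and the cap is inactive. By (2) and (4), the ledger moves by at least
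$$t^{-0.01}m/4-t^{0.64},$$
upward if $g>0$ and downward if $g\le0$. Hence every maximal run of such rounds has length $O(t^{0.77})$.

At most one of these runs contains a value below $h$. If $g>0$, every run after the first starts above $3h-2$ and so stays above $h$. If $g\le0$, a ledger below $h$ stays below $h+t^{0.64}$ for the rest of the stretch. Summing over actions proves (b).

**(c)** Suppose an alert player is not content, and take an action with $g\le-\Delta$. The player has been alert throughout its trial, so this ledger has never exceeded $t^{0.8}$. Apply (2), (3) and (4) to the last $\lceil t^{0.81}\rceil$ rounds. The cap can only lower the ledger, so
$$D_{t+1}\le t^{0.8}-\tfrac\Delta2t^{0.81}+t^{0.64}<-2.$$
This is impossible. ∎

### B.3 Proof of Lemma 5

**(a)** Choose a player and an action with $g\le-\Delta$, and put $V_v=D_v+\Delta v$. During the stretch, (2) gives $0\le V_{v+1}\le V_v+\xi_v$. For large $v$ we have $D_v+b\le\min\{V_v,2\tau\}$, so (1) gives
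$$\frac{|\xi_v|}{V_v}\le\frac2c,\qquad\frac{\mathbb E[\xi_v^2\mid\mathcal F_v]}{V_v^2}\le\frac1{c\tau}\le\frac4{cv}.$$
For $|33y|\le1$ we have $(1+y)^{33}\le1+33y+33^2y^2$. Since $4\cdot33^2\le c$, it follows that
$$\mathbb E[V_{v+1}^{33}\mid\mathcal F_v]\le(1+1/v)V_v^{33}.$$
Thus $V_v^{33}/v$, stopped at $s'+1$, is a nonnegative supermartingale. We have $V_s\le2s$ and $V_v\ge\Delta v/2$. Optional stopping and monotone convergence yield
$$\mathbb E[(s'+1)^{32}\mid\mathcal F_s]\le(4/\Delta)^{33}s^{32}.$$

**(b)** The player remains non-alert during the stretch, so its cap is $\tau$. Put $Y_v=D_v+b$, using the value of $b$ in round $v$. Note that $b$ never decreases. We claim that
$$\mathbb E[Y_{v+1}^{-2}\mid\mathcal F_v]\le Y_v^{-2}\Big(1-\frac g{Y_v}+\frac{48}v\Big).\tag{7}$$

If $Y_v\le\tau/2$, the cap is inactive by (1), so $Y_{v+1}\ge Y_v+X_v$. We use $(1+y)^{-2}\le1-2y+4y^2$ for $y\ge-0.1$, together with $\mathbb E[X_v\mid\mathcal F_v]\ge g/2$ and $\mathbb E[X_v^2\mid\mathcal F_v]\le2/p_v$. The resulting factor is at most $1-g/Y_v+8/(c\tau)$, which gives (7).

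If $Y_v>\tau/2$, then $Y_v>v/8$ and $Y_{v+1}\ge Y_v-2$. The factor is at most $1+5/Y_v\le1-g/Y_v+48/v$, which again gives (7).

Let $Q_v=v^9/Y_v^2$. For large $v$, (7) implies
$$\mathbb E[Q_{v+1}\mid\mathcal F_v]-Q_v\le\frac{v^9}{Y_v^2}\Big(\frac{60}v-\frac g{Y_v}\Big)\le\frac{60^3v^6}{g^2}.$$
The last step holds because the bracket is positive only when $Y_v>gv/60$. The indicators $\mathbb 1\{s'\ge v\}$ are $\mathcal F_v$-measurable and nonincreasing, and $Q_s\le s^9$. Summing over $v$ gives
$$\mathbb E[Q_t\mathbb 1\{s'\ge t\}\mid\mathcal F_s]\le s^9+60^3t^7/g^2.$$
The claim follows from $p_t\le ct^{-8}Q_t$. ∎

## Appendix C. Analysis for the Second Reduction

### C.1 Proof of Lemma 6

By Lemma 4, $\Pr(G^c)$ decays faster than every power of $T$.

**Step 1: the budget lasts for $M$ draws.** Every player began an epoch within $O(1)$ rounds of $t_0$ and no later than $t_0$. Its spending through round $t_0$ is therefore $O(t_0^{0.4})$, and round $t_0$ is regular.

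Suppose $G$ holds, rounds $t_0,\dots,t$ are regular, and fewer than $M$ draws occurred in $(t_0,t]$. The part of a player's current epoch inside $[t_0,t]$ lies in $[t/4,t]$ and splits into at most $M$ stretches. Since $M\le t^{0.01}$, Lemma 4(b) bounds its spending by
$$O(Mt^{0.4}+Mt^{0.48})=O(t^{0.49})<\sqrt\tau.$$
So round $t+1$ is regular. By induction, on $G$ all rounds from $t_0$ through the round of the $M$th subsequent draw are regular. If there is no such draw, all rounds from $t_0$ on are regular. It remains to bound the probability that $G$ holds and $M$ draws occur.

**Step 2: quiet trials.** Order the draws after round $t_0$ by round, and within a round by player. The *current profile* consists of each player's latest candidate. A draw is a *move* if it changes this profile. A trial is *quiet* if no move occurs strictly between the draw that opens it and its owner's next draw.

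Any $n+1$ consecutive draws without a move contain both draws of a quiet trial. On $G$, among the first $M$ draws, we have:

> **(Q)** A quiet trial is played at a single profile, and its owner is not content there. If its last round is $t$, it lasts at least $t^{0.4}/5$ rounds.

The profile is constant by definition. Lemma 4(a) then shows that the owner is not content and that the ledger test closed the trial. If the trial opened after round $t/2$, its head start was at least $(t/8)^{0.4}$. The cap is at least the head start, and otherwise a ledger falls by at most $2$ per round. This gives the stated length. If the trial opened earlier, the length bound is immediate.

**Step 3: lucky groups.** Split the draws into consecutive groups of $N$, where $N$ is a constant depending on the game. We assign each draw a *recommended* action, determined by the history before it. A group is *lucky* if all $N$ of its draws occur and match their recommendations. We show that on $G$ there is no lucky group among the first $M$ draws.

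*Best-reply acyclic games.* Recommend the best reply to the current profile. In a lucky group, any $n+1$ consecutive draws contain a move. Otherwise they would contain a quiet trial, and by (Q) its second draw would be a move. With $N=(n+1)|\mathcal A|$, a lucky group makes at least $|\mathcal A|$ successive switches to best replies. It therefore revisits a profile, a contradiction.

*Generic games.* Fix a pure equilibrium $e$. The *signal* of a group is its first draw that is the second draw of a quiet trial opened in that group. If player $i$ makes the signal, recommend a fixed action other than $e_i$. At every other draw, recommend the drawing player's action in $e$.

Suppose the group is lucky. It contains at most $n+2$ moves: one toward $e$ for each player, the signal, and the signaller's return. Let $N_0=(n+1)(n+3)$. Any $N_0$ consecutive draws of the group then contain $n+1$ consecutive draws without a move, and hence a quiet trial. In particular, the signal occurs among the first $N_0$ draws. Say player $i$ makes it in round $t+1$.

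By (Q), each later block of $N_0$ draws spans at least $t^{0.4}/5$ rounds. Take $N=(\lceil30/\Delta\rceil+3)N_0$. Then the last $N_0$ draws all occur after round $t+6t^{0.4}/\Delta$. We show that the profile equals $e$ by that round.

Let $x$ be the profile of the quiet trial preceding the signal. Then $x_i=e_i$. Put $t'=t+\lfloor t^{0.15}\rfloor$.

First, consider a player $j$ with $x_j\ne e_j$. It did not draw in this group before the signal, so its trial covers the whole of that quiet trial. Suppose it does not draw in rounds $t+1,\dots,t'+1$. There are at most $n+2$ moves, so $(t,t']$ contains an interval of $\Omega(t^{0.15})$ rounds with a constant profile $y$.

We have $y\ne x$. Moves by players other than $i$ are never undone in the group. So $y=x$ would mean that none of them has moved and that $i$ has drawn again. The trial opened by the signal would then be quiet and too short for (Q).

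By genericity, $|L_j(y)-L_j(x)|\ge\Delta$. At the end of the interval, the change test of $j$ compares a block played at $y$ with a block played at $x$ ending in round $t$. Both are within its memory of $\Omega(t^{0.2})$ rounds. By (6) on $G_{2t}$, the test fires, a contradiction. Thus, from round $t'+1$ to the end of the group, every player $j\ne i$ has candidate $e_j$.

Second, consider the ledger for $e_i$ in the trial opened by the signal. Its drift is at most $1$ through round $t'$. Afterwards it is at most $-\Delta$ by (2), because $e_i$ is the unique best reply to $e_{-i}$. We apply (3) and (4) on $G_{2t}$, inductively in $v\le2t$. While the trial lasts, they give
$$D_v\le2t^{0.4}-\tfrac\Delta2\max\{0,v-t'-1\}.$$
The trial therefore closes, and $i$ draws $e_i$, before round $t+6t^{0.4}/\Delta$.

The last $N_0$ draws of the group thus contain a quiet trial played at $e$. Everyone is content at $e$, which contradicts (Q).

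**Step 4: probability.** Let $K=\max_iK_i$. Each draw that occurs matches its recommendation with conditional probability at least $1/K$. Given the past, a group therefore contains a mismatch with probability at most $1-K^{-N}$. If $G$ holds and $M$ draws occur, each of the first $\lfloor M/N\rfloor$ groups contains a mismatch. This has probability at most $(1-K^{-N})^{\lfloor M/N\rfloor}$, which decays faster than every power of $T$. ∎

### C.2 Proof of Lemma 7

On $\mathcal E$, the rounds from $t_0$ on split into at most $M$ maximal stretches. Call one *long* if it has more than $T^{0.85}$ rounds in $[t_0,T]$.

Suppose also that $\sigma>T$. Then every long stretch ends because some trial closes. If its last round is $t$, its length is at least $t^{0.85}$. By Lemma 4(a), the closing player is not content, so the profile is not an equilibrium. By Lemma 4(c), that player is not alert.

A trial opened in round $t_0$ or later has $\rho\ge\sqrt T$, so its owner is alert through round $T$. Each long stretch that ends by $T$ thus closes a trial opened before $t_0$. There are at most $n$ such trials, so there are at most $n+1$ long stretches.

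Let $s_j$ be the $j$th round in $[t_0,T]$ at which a maximal stretch with a non-equilibrium profile, counted from $t_0$, reaches length $\lfloor T^{0.85}\rfloor+1$. This is a stopping time. Let $s_j'$ be the end of that stretch and put $Z_j=s_j'/s_j$. Set $Z_j=1$ if $s_j$ does not exist. Lemma 5(a) and successive conditioning give
$$\mathbb E\prod_{j=1}^{n+1}Z_j^{32}=O(1).$$

On $\mathcal E\cap\{\sigma>T\}$, at most $t_0+MT^{0.85}\le T^{0.86}-1$ rounds of $[1,T]$ lie outside the intervals $[s_j,s_j']$. With $s_0'=0$, it follows that $s_j'\le Z_j(s_{j-1}'+T^{0.86})$. Also, $T$ exceeds the last $s_j'$ by at most $T^{0.86}$. By induction,
$$T\le(n+2)\,T^{0.86}\prod_{j=1}^{n+1}Z_j.$$
So $\prod_jZ_j\ge T^{0.13}$ for large $T$. By Markov's inequality this has probability $O(T^{-4.16})$. ∎

### C.3 Proof of Theorem 2

Lemmas 6 and 7 give $\Pr(\sigma>T)=O(T^{-4})$. By Lemma 5(a), almost surely no infinite stretch has a non-equilibrium profile. This proves the first statement.

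For the second, let $s=\lceil t^{3/4}\rceil$. Let $B_t\in\mathcal F_s$ be the event that the rounds in $(t^{1/3},s]$ are regular, contain no draw, and have profile $e$. The first statement implies $\Pr(B_t)\to\Pr(x^\infty=e)$. On $B_t$ every player has $\rho\le t^{1/3}$, so for large $t$ nobody is alert at $s$. Lemma 5(b) gives
$$\begin{aligned}\Pr(x^\infty=e,\ A_{t,i}=a)&\le\Pr(\sigma>t^{1/3})+\mathbb E\big[\mathbb 1_{B_t}\,p_{t,i}(a)\mathbb 1\{s'\ge t\}\big]\\&\le O(t^{-4/3})+\frac{C_0\Pr(B_t)}{g_{i,a}(e)^2\,t}+O(t^{-5/4}).\end{aligned}$$
Multiply by $t$ and let $t\to\infty$. ∎

## Appendix D. Analysis for the Lower Bound (Theorem 9)

Suppose the third player pulls the worse arm at most $C\log T$ times in expectation for all large $T$. Choose $m\ge2$ with $2C/m^2\le\varepsilon/2$.

**The games.** Players 1 and 2 choose from $\mathbb Z_m$, and player 3 chooses from $\{0,1\}$. Let $d=(a_1-a_2)\bmod m\in\{0,\dots,m-1\}$. The reference game $\Gamma_0$ has independent Bernoulli losses with means
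$$L_1=\frac12+\frac d{4m},\qquad L_2=\frac34-\frac d{4m},\qquad L_3=\frac12+\frac{a_3}4.$$
For $z\in\mathbb Z_m^2$, the game $\Gamma_z$ differs from $\Gamma_0$ only at the profile $(z,1)$, where all three means are $1/4$.

Best replies in $\Gamma_z$ are unique, and $(z,1)$ is a strict equilibrium. At every other profile, player 1 can improve if $d>0$ and player 2 can improve if $d<m-1$. So there is no other pure equilibrium.

The game $\Gamma_z$ is also weakly acyclic. From any other profile, player 3 can first improve to action $0$ if it is not already there. Decreasing $a_1$ by one is then an improvement whenever $d>0$, and decreasing $a_2$ by one is an improvement whenever $d<m-1$. These steps can set $d$ to any value. A pair of them, in a suitable order, lowers both coordinates and preserves $d$. We can thus reach $(z,0)$, from which player 3 improves to $(z,1)$.

**Change of measure.** In $\Gamma_0$, player 3 faces exactly the bandit in the hypothesis. Let $W$ count its plays of action $1$ up to round $T$, so that $\mathbb E_0W\le C\log T$. Some profile $(z,1)$ is then played at most $C\log T/m^2$ times in expectation.

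Each such play contributes at most $3\,\mathrm{kl}(3/4,1/4)<2$ to the divergence between the laws of the joint history in $\Gamma_0$ and $\Gamma_z$. By the chain rule, that divergence is at most $(\varepsilon/2)\log T$.

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With Markov's inequality it gives
$$\Pr\nolimits_z(W\le T/2)\ge\frac12T^{-\varepsilon/2}-\frac{2C\log T}T.$$
When $W\le T/2$, at least half of the rounds are off equilibrium in $\Gamma_z$. Their expected number is therefore at least $T^{1-\varepsilon}$ for large $T$. The choice of $z$ may depend on $T$, but one of its $m^2$ values occurs for infinitely many $T$. ∎
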